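\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Hidden Convexity of Four and More Quadratic Forms]
{Hidden Convexity of the Upper Image of Four and More Quadratic Forms
and Applications}
\author{Claude}
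\date{Autonomous unpublished manuscript}

\begin{abstract}
The upper image of $m$ real quadratic forms is their joint range plus the
nonnegative orthant. Tuan and Huy recently determined when it is convex for
$m=3$. We give a necessary and sufficient condition for $m=4$, with no
assumption on the forms. For $m=5$, if some nonnegative combination of the
forms is positive definite, convexity fails exactly when one of three explicit
configurations occurs on a kernel of dimension two, three or four. For
arbitrary $m$, under the same assumption, convexity is decided by kernels of
dimension at most $(m-1)(m-3)$. We also characterize convexity for all
$m$-tuples outside a proper algebraic set. The applications concern theorems of
the alternative, four inhomogeneous quadratic functions, and the real joint
numerical range of three matrices.
\end{abstract}

\keywords{Hidden convexity, Quadratic forms, Upper image, Joint numerical
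range, S-lemma}
\subjclass[2020]{90C20, 52A20, 15A63, 15A60}

\maketitle

\section{Introduction}

Lagrangian duality for a nonconvex quadratic program rests on a separation
argument in the space of values of the objective and the constraints. For
real symmetric $n\times n$ matrices $A_1,\dots,A_m$, put
$$
f_i(x):=x^\top A_ix,\qquad F:=(f_1,\dots,f_m),\qquad
A(\mu):=\mu_1A_1+\dots+\mu_mA_m .
$$
The set to be separated is the \emph{upper image}
$$
S:=F(\R^n)+\R^m_+ .
$$
When $S$ is convex, the S-lemma and the theorem of the alternative are
available for every right-hand side.

For $m=2$ the joint range $F(\R^n)$ is itself convex \cite{Dines}. The same
is true for $m=3$ if $n\ge3$ and some $A(\mu)$ is positive definite
\cite{Brickman,Polyak}. Tuan and Huy \cite{TH} proved that, for $m=3$, the set
$S$ is convex if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $A(\lambda)\succeq0$ for some $\lambda\in\R^m_+\setminus\{0\}$;
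\item[(ii)] there is $x\in\R^n$ with $f_i(x)<0$ for all $i$.
\end{enumerate}

For $m\ge4$ condition (i) is no longer sufficient, and the results we know of
need additional hypotheses. Ai, Liang and Yuan \cite{ALY} test whether the
semidefinite relaxation of a given program with four real forms is tight,
assuming the primal and dual Slater conditions. Gutkin, Jonckheere and Karow
\cite{GJK} obtain convexity of joint numerical ranges from constant
multiplicity of an extreme eigenvalue. Sheriff \cite{Sheriff} studies
convexity of the joint range that is stable under perturbation. Dymarsky,
Gryazina, Volodin and Polyak \cite{DGVP} detect nonconvexity by searching for
nonconvex faces. Blekherman and Dunbar \cite{BD}, building on
\cite{Agrachev,AL}, give topological certificates for the infeasibility of
three quadratic inequalities.

This paper extends the characterization of \cite{TH} in three ways.

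First, Theorem~\ref{thm_four} treats four arbitrary forms. The set $S$ is
convex if and only if either (ii) holds, or (i) holds together with three
further conditions. Two of them exclude certain loops of multipliers along
which the eigenvector of the only negative eigenvalue changes sign. The third
asks that certain unions of two planar convex cones be convex. None of the
three can be omitted. In particular, $S$ can be nonconvex although all its
sections by supporting hyperplanes are convex.

Second, Theorem~\ref{thm_def} assumes that some nonnegative combination is
positive definite. For every $m$, it reduces the question to iterated kernels
of semidefinite combinations that have dimension at most $(m-1)(m-3)$,
regardless of $n$. For $m=5$ it lists all obstructions. There are three,
of dimensions $2$, $3$ and $4$.

Third, Theorem~\ref{thm_stable} determines, for every $m\ge4$, the tuples whose
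upper image stays convex under small perturbations. This decides convexity for
almost all data.

The main tool is Lemma~\ref{lem_loop}, which produces the loops. The idea that
such loops certify infeasibility comes from the work of Agrachev and Lerario
\cite{Agrachev,AL}; compare \cite[Proposition~3.4]{BD}. We give a direct proof
that also covers the degenerate systems needed here.

Section~2 fixes the notation. Section~3 contains the lemmas, the three
theorems and examples. Section~4 is devoted to applications, and Section~5
says what is left open.

\section{Preliminaries}

Inequalities between vectors are componentwise, and $\one=(1,\dots,1)$. For a
cone $R$, let $R^*:=\{\mu:\ip{\mu}{y}\ge0\ \forall y\in R\}$, so that
$R^{**}=\cl\conv R$. The eigenvalues of a symmetric operator are written
$\sigma_1\le\sigma_2\le\cdots$ and are counted with multiplicity. Quadratic
maps are homogeneous.

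For a subspace $N\subset\R^n$, let $A_N(\mu)$ be the symmetric operator on $N$
that represents the form $x^\top A(\mu)x$. Put
$$
d(N):=\dim\spn F(N).
$$
This is the dimension of the space spanned by the restrictions $f_i|_N$. For a
closed convex cone $K\subset\R^m$, put
$$
R(N,K):=F(N)+K .
$$
A vector $\lambda$ belongs to $R(N,K)^*$ exactly when $\lambda\in K^*$ and
$A_N(\lambda)\succeq0$. For such $\lambda$, let $N':=\ker A_N(\lambda)$ and
$K':=K\cap\lambda^\perp$. A sum of nonnegative terms vanishes only if each
term does, so
\begin{equation}\label{eq_red}
R(N,K)\cap\lambda^\perp=R(N',K'),\qquad
\big(\conv R(N,K)\big)\cap\lambda^\perp=\conv R(N',K').
\end{equation}
We call the passage from $(N,K)$ to $(N',K')$ a \emph{reduction}. It is a step
of facial reduction in the sense of \cite{BW}. For the upper image we write
$$
\Lambda:=S^*=\{\lambda\in\R^m_+:A(\lambda)\succeq0\},\qquad
N_\lambda:=\ker A(\lambda),\qquad K_\lambda:=\R^m_+\cap\lambda^\perp
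\quad(\lambda\in\Lambda).
$$
Thus $K_\lambda^*=\{\mu:\mu_i\ge0\text{ whenever }\lambda_i=0\}$, and (i)
means $\Lambda\ne\{0\}$.

\medskip
A continuous closed path $\gamma:[0,1]\to\R^m$ is a \emph{twisted loop on $N$}
if every $A_N(\gamma(t))$ has exactly one negative eigenvalue and a continuous
choice $e(t)$ of a unit eigenvector for it satisfies $e(1)=-e(0)$. Zero
eigenvalues are allowed. A twisted loop on $N$ is \emph{essential} if no $\mu$
in the convex hull $\conv\gamma$ of its image satisfies $A_N(\mu)\succeq0$.

If $G:V\to Y$ is a quadratic map between Euclidean spaces and $\mu\in Y$, we
write $B(\mu)$ for the operator of the form $\ip{\mu}{G(\cdot)}$. Twisted loops
for $G$ are defined with $B$ in place of $A_N$.

\medskip
Besides elementary topology, we use the following facts.
\begin{enumerate}
\item[(F1)] The image of a quadratic map into a plane is convex \cite{Dines}.
Hence $R(N,K)$ is convex whenever it lies in a plane.
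\item[(F2)] Two quadratic forms in at least three variables with no common
nontrivial zero have a positive definite linear combination \cite{Calabi}.
\item[(F3)] Each point in the convex hull of a compact connected subset of
$\R^k$ is a convex combination of $k$ points of that subset \cite{HR}.
\item[(F4)] If $X\succeq0$, $Q$ is symmetric and $\tr(QX)=0$, then
$X=\sum_jx^j(x^j)^\top$ with $(x^j)^\top Qx^j=0$ for all $j$ \cite{SZ}.
\item[(F5)] If $\dim V<\dim Y$, the image of a quadratic map $V\to Y$ has
measure zero. In particular, $F(N)$ is not convex if $\dim N<d(N)$.
\end{enumerate}

\section{Convexity of the Upper Image}

We begin with the reason why loops obstruct convexity.

\begin{lemma}\label{lem_obstruct}
Let $\gamma$ be a twisted loop on $N$. For each $x\in N$ there is $t$ with
$\ip{\gamma(t)}{F(x)}\ge0$. If $\gamma$ is essential and lies in $K^*$, then
$\cl R(N,K)$ is not convex.
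\end{lemma}

\begin{proof}
The function $\ip{x}{e(t)}$ takes opposite values at $0$ and $1$, so it
vanishes at some $t$. Since $A_N(\gamma(t))$ is positive semidefinite on
$e(t)^\perp$, the first claim follows.

Now let $\gamma\subset K^*$ be essential, and put $R:=R(N,K)$. By the first
claim, the open set $O:=\{y:\ip{\gamma(t)}{y}<0\ \forall t\}$ misses $R$, and
hence $\cl R$. The compact convex set $\conv\gamma$ is disjoint from the closed
convex cone $R^*$. Strict separation gives a point of $O$ in
$R^{**}=\cl\conv R$. Thus $\cl R\ne\cl\conv R$.
\end{proof}

The next lemma goes in the opposite direction.

\begin{lemma}\label{lem_loop}
Let $G:V\to Y$ be a quadratic map with $\dim Y=3$. Let $M\subset Y$ be a
polyhedral cone with nonempty interior, and let $\Omega$ be its set of unit
vectors. Assume that $B(\mu)$ has a negative eigenvalue for each
$\mu\in\Omega$. Consider the property
\begin{equation}\label{eq_P}
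\text{for every }x\in V\setminus\{0\}\text{ there is }\mu\in\Omega
\text{ with }\ip{\mu}{G(x)}>0 .
\end{equation}
\begin{enumerate}
\item[(1)] Suppose that $G$ satisfies \eqref{eq_P}, and that either $M\ne Y$
or $G(L)\ne Y$ for some three-dimensional subspace $L\subset V$. Then $\Omega$
contains a twisted loop along which $\sigma_2(B(\mu))>0$.
\item[(2)] Suppose that $M\ne Y$ and that $G$ is a limit of quadratic maps
satisfying \eqref{eq_P}. Then $\Omega$ contains a twisted loop.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts the hypotheses force $\dim V\ge2$. We abbreviate
$\sigma_j(B(\mu))$ to $\sigma_j(\mu)$.

(1) Let $\Pi$ be the metric projection onto $M$. By \eqref{eq_P},
$\Pi G(x)\ne0$ for $x\neq0$. Hence $\phi([x]):=\Pi G(x)/\|\Pi G(x)\|$ defines a
continuous map from the projective space $\PP(V)$ to $\Omega$. Since
$\ip{\Pi z}{z}=\|\Pi z\|^2$, there is $\delta>0$ such that
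\begin{equation}\label{eq_phi}
\ip{\phi([x])}{G(x)}\ge3\delta\qquad\text{whenever }\|x\|=1 .
\end{equation}
For $\mu\in\Omega$ and $c>0$, let
$$
Q(\mu,c):=\{x\in V:\|x\|=1,\ \ip{\mu}{G(x)}<c\}.
$$
This set deformation retracts onto the unit sphere in the sum of the
eigenspaces of $B(\mu)$ with eigenvalues below $c$: shrink the other component
to zero and normalize. The retraction commutes with $x\mapsto-x$.

Suppose that the relatively open set $U:=\{\mu\in\Omega:\sigma_2(\mu)>0\}$
contains no twisted loop. Then a unit eigenvector $e(\mu)$ for $\sigma_1(\mu)$
can be chosen continuously on $U$. Triangulate $\Omega$ so finely that
$B(\mu)-B(\nu)$ has operator norm less than $\delta$ whenever $\mu$ and $\nu$
lie in a common triangle.

\smallskip
\emph{Step 1: a map on the edges.} At a vertex $a$, let $u(a)$ be a unit
eigenvector for $\sigma_1(a)$, equal to $e(a)$ if $a\in U$. On an edge $[a,b]$
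contained in $U$, put $u:=e$. If $[a,b]$ is not contained in $U$, then
$\sigma_2(a)<\delta$, so $Q(a,\delta)$ is path connected. It contains $u(a)$
and $u(b)$, and we let $u$ on $[a,b]$ be a path in it joining them. In both
cases $u([a,b])\subset Q(a,\delta)$. Therefore, if $\mu_\tau$ is a point of a
triangle $\tau$, then
$$
u(\partial\tau)\subset Q(\mu_\tau,2\delta).
$$

\emph{Step 2: extension to a surface.} The image $\bar Q_\tau$ of
$Q(\mu_\tau,2\delta)$ in $\PP(V)$ deformation retracts onto some $\R\PP^j$.
The loop $[u]|_{\partial\tau}$ lifts to a closed loop on the sphere. So it is
null-homotopic in $\bar Q_\tau$ if $j\ne1$, and it is an even multiple of the
generator if $j=1$. In either case it is homotopic to a loop traversed twice.
Hence it extends to a map into $\bar Q_\tau$ from a M\"obius band with boundary
$\partial\tau$.

Replace every triangle by its band. This gives a compact connected surface
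$\Sigma$ with $\partial\Sigma=\partial\Omega$ and a continuous map
$\bar u:\Sigma\to\PP(V)$. Collapsing the core circle of each band to a point
gives a map $\pi:\Sigma\to\Omega$ that is the identity on the edges and sends
each band onto its triangle. If $x$ is a unit vector with $[x]=\bar u(s)$, then
$\ip{\pi(s)}{G(x)}<3\delta$. By \eqref{eq_phi}, the map
$\psi:=\phi\circ\bar u$ satisfies
\begin{equation}\label{eq_nocoin}
\psi(s)\ne\pi(s)\qquad\text{for all }s\in\Sigma .
\end{equation}

\emph{Step 3: the contradiction.} If $M\ne Y$, then $\Omega$ is homeomorphic to
the closed unit disc, and we identify the two. Send $s$ to the point where the
ray from $\psi(s)$ through $\pi(s)$ leaves the disc. This retracts $\Sigma$
onto the circle $\partial\Sigma$. That is impossible, because the class of
$\partial\Sigma$ vanishes in $H_1(\Sigma;\mathbb Z_2)$.

If $M=Y$, then $\Omega$ is a sphere, and $\psi$ is homotopic to $-\pi$ by
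\eqref{eq_nocoin}. So $\psi$, like $\pi$, has degree one modulo $2$. However,
$H_2(\PP(V);\mathbb Z_2)$ is generated by $\PP(L)$, and $\phi|_{\PP(L)}$ is not
onto $\Omega$. Thus $\phi$, and with it $\psi$, induces zero on
$H_2(\,\cdot\,;\mathbb Z_2)$. This contradiction proves (1).

\medskip
(2) Suppose that $Z:=\{\mu\in\Omega:\sigma_2(\mu)\ge0\}$ contains no twisted
loop. The set $Z$ is compact and semialgebraic, hence locally path connected.
So there is a continuous unit eigenvector $e$ for $\sigma_1$ on $Z$. Extend it
to a continuous map $e:\Omega\to V$.

Let $G_k\to G$ satisfy \eqref{eq_P}, with operators $B_k(\mu)$. For large $k$
we have $\sigma_1(B_k(\mu))<0$ on $\Omega$. By (1), there is a twisted loop for
$G_k$ on which $\sigma_2(B_k(\mu))>0$. Along this loop the eigenvector changes
sign, while $e$ returns to its initial value. So at some point $\mu^k$ of the
loop, a unit eigenvector $e^k$ for $\sigma_1(B_k(\mu^k))$ is orthogonal to
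$e(\mu^k)$. Along a subsequence, $\mu^k\to\mu\in Z$ and $e^k$ tends to a unit
eigenvector for $\sigma_1(\mu)$ orthogonal to $e(\mu)$. This is impossible,
because $\sigma_1(\mu)<0\le\sigma_2(\mu)$.
\end{proof}

For more than four forms we need two further lemmas. For nets with a smooth
determinantal curve, the four-variable exception in them also appears in
\cite[Theorem~7.8]{PSV} and \cite[Theorem~1.1]{BD}.

\begin{lemma}\label{lem_onto}
Let $G:V\to Y$ be a surjective quadratic map with no nontrivial zero, and let
$k:=\dim Y\ge2$.
\begin{enumerate}
\item[(1)] We have $k\le\dim V\le k^2-1$.
\item[(2)] If $k=2$, then $\dim V=2$.
\item[(3)] If $k=3$, then either $\dim V=3$, or $\dim V=4$ and $B(\mu)$ is
nonsingular for all $\mu\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By surjectivity, $B(\mu)$ is indefinite for each $\mu\ne0$. The lower bound in
(1) is (F5), and (2) then follows from (F2).

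For the upper bound in (1), suppose that $\dim V\ge k^2$. Let $\Gamma$ be the
set of $\mu$ such that $B(\mu)$ is positive definite on a subspace of
codimension at most $k-1$. Any $k+1$ such subspaces share a nonzero vector, so
$0\notin\conv\Gamma$ by Carath\'eodory's theorem. Choose a unit vector $y$ with
\begin{equation}\label{eq_Gamma}
\ip{\mu}{y}\le0\qquad\text{for all }\mu\in\Gamma .
\end{equation}
The compact set $W:=\{G(x):\|x\|=1\}$ misses $0$ and meets the ray $\R_+y$.
Take $0<\delta<\dist(0,W)$ and put $r(s):=\delta/(1+s)$. Let $t$ be the least
nonnegative number with $\dist(ty,W)\le r(t)$. Then $t>0$ and equality holds.
Let $w=G(x)$, $\|x\|=1$, be a point of $W$ nearest to $ty$, and put
$\mu:=(w-ty)/r(t)$. The function $\|w-sy\|-r(s)$ is positive for $0\le s<t$ and
vanishes at $t$, so its derivative at $t$ is nonpositive. Hence
$$
\ip{\mu}{y}\ge-r'(t)>0,\qquad \ip{\mu}{w}=r(t)+t\ip{\mu}{y}>0 .
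$$
Let $h$ be the symmetric bilinear map with $h(v,v)=G(v)-\|v\|^2w$. For each
$v\in V$, the curve
$$
s\longmapsto G\Big(\frac{x+sv}{\|x+sv\|}\Big)
=w+\frac{2s\,h(x,v)+s^2h(v,v)}{\|x+sv\|^2}
$$
is nearest to $ty$ at $s=0$. The first-order condition gives
$\ip{\mu}{h(x,v)}=0$ for all $v$. So $\ker h(x,\cdot)$ has codimension at most
$k-1$. For $v$ in this kernel, the second-order condition gives
$\ip{\mu}{h(v,v)}\ge0$, that is, $\ip{\mu}{G(v)}\ge\ip{\mu}{w}\|v\|^2$. Thus
$\mu\in\Gamma$, contrary to \eqref{eq_Gamma}.

To prove (3), let $\dim V\ge4$. Suppose that $G(L)\ne Y$ for some
three-dimensional subspace $L$. Lemma~\ref{lem_loop}(1) with $M=Y$ gives a
twisted loop $\gamma$ on which $\sigma_2>0$. By Lemma~\ref{lem_obstruct} and
surjectivity, no $y\in Y$ has $\ip{\gamma(t)}{y}<0$ for all $t$. So
$0\in\conv\gamma$. By (F3), $0=\sum_{j=1}^3c_j\gamma(t_j)$ is a convex
combination. Choose $x\ne0$ orthogonal to $e(t_1),e(t_2),e(t_3)$. Then
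$\ip{\gamma(t_j)}{G(x)}>0$ for each $j$, a contradiction.

Therefore $G$ is surjective on every three-dimensional subspace, and no
$B(\mu)$ with $\mu\ne0$ is semidefinite on such a subspace. If
$(n_+,n_-,n_0)$ is the inertia of $B(\mu)$, then $n_++n_0\le2$ and
$n_-+n_0\le2$. Adding these gives $\dim V=4$ and $n_0=0$.
\end{proof}

\begin{lemma}\label{lem_hopf}
Let $G:\R^4\to\R^3$ be a quadratic map such that $B(\mu)$ is nonsingular for
all $\mu\ne0$. Then each of these operators has signature $(2,2)$, and $G$ has
no nontrivial zero.
\end{lemma}

\begin{proof}
The signature is constant on $\R^3\setminus\{0\}$ and is reversed by
$\mu\mapsto-\mu$, so it is $(2,2)$. Suppose that $G(x)=0$ with $x\ne0$. Then
$\mu\mapsto B(\mu)x$ is an isomorphism onto $x^\perp$. Let $v=B(\mu)x$ be a
unit vector and $T_v:=\{x,v\}^\perp$. For the form $B(\mu)$, the vector $x$ is
isotropic and its orthogonal space is $\R x\oplus T_v$. Hence $B(\mu)$ has
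signature $(1,1)$ on $T_v$. The positive eigenlines of these restrictions form
a continuous tangent line field on the unit sphere of $x^\perp$. The
two-sphere has no such field.
\end{proof}

We now come to four arbitrary forms.

\begin{theorem}\label{thm_four}
Let $m=4$. The upper image $S$ is convex if and only if either
\textnormal{(ii)} holds, or \textnormal{(i)} holds together with the following
three conditions.
\begin{enumerate}
\item[(a)] The orthant $\R^4_+$ contains no essential loop on $\R^n$.
\item[(b)] For each $\lambda\in\Lambda\setminus\{0\}$, the cone $K_\lambda^*$
contains no essential loop on $N_\lambda$.
\item[(c)] If $\lambda\in\Lambda\setminus\{0\}$, $\mu\perp K_\lambda$, and
$x^\top A(\mu)x=\ell_1(x)\ell_2(x)$ for independent linear forms
$\ell_1,\ell_2$ on $N_\lambda$ and all $x\in N_\lambda$, then the union of the
two planar convex cones $R(\ker\ell_1,K_\lambda)$ and
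$R(\ker\ell_2,K_\lambda)$ is convex.
\end{enumerate}
Moreover, $\cl S$ is convex if and only if either \textnormal{(ii)} holds, or
\textnormal{(i)} and \textnormal{(a)} hold.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\cl S$ be convex, so that $\cl S=\Lambda^*$. If (ii)
fails, then $\cl S$ misses the open negative orthant. Hence $\Lambda\ne\{0\}$,
which is (i). Condition (a) follows from Lemma~\ref{lem_obstruct}.

If $S$ is convex, then so is each section
$S\cap\lambda^\perp=R(N_\lambda,K_\lambda)$ with
$\lambda\in\Lambda\setminus\{0\}$. This gives (b) by Lemma~\ref{lem_obstruct}.
It also gives (c), because the union in (c) equals
$R(N_\lambda,K_\lambda)\cap\mu^\perp$. The two cones in (c) lie in the plane
$\{\lambda,\mu\}^\perp$ and are convex by (F1).

\medskip
\emph{Sufficiency.} Under (ii), scaling $x$ shows that $S=\R^4$. Assume (i)
and put $C:=\conv S$. We show that (a) implies $\inte C\subset S$, and hence
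$\cl S=\cl C$. We then show that (b) and (c) imply
$C\setminus\inte C\subset S$.

\smallskip
\emph{Interior points.} Suppose that $y\in\inte C$ and $y\notin S$. Then
\begin{equation}\label{eq_pos}
\ip{\lambda}{y}>0\qquad\text{for all }\lambda\in\Lambda\setminus\{0\}.
\end{equation}
By (i), $y$ has a positive entry. Since $\R^4_+\subset S$, it also has a
negative entry. So $M:=\R^4_+\cap y^\perp$ has nonempty interior in
$Y:=y^\perp$, and $M\neq Y$. By \eqref{eq_pos}, $A(\mu)$ has a negative
eigenvalue for each $\mu\in M\setminus\{0\}$.

Fix $x\in\R^n$. If $F(x)<ty$ for some $t\in\R$, then (i) and \eqref{eq_pos}
give $t>0$, and so $y\in S$. Therefore the line $F(x)+\R y$ misses the open
negative orthant. Separating the two yields $\mu\in M\setminus\{0\}$ with
$\ip{\mu}{F(x)}\ge0$. It follows that, for each $\varepsilon>0$, the
orthogonal projection of $F(x)+\varepsilon\|x\|^2\one$ onto $Y$ satisfies
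\eqref{eq_P}. By Lemma~\ref{lem_loop}(2), $M\setminus\{0\}$ contains a twisted
loop on $\R^n$. The set $M\setminus\{0\}$ is convex and misses $\Lambda$, so
the loop is essential. This contradicts (a).

\smallskip
\emph{Boundary points.} Suppose that $y\in C\setminus\inte C$ and $y\notin S$.
Take $\lambda\in\Lambda\setminus\{0\}$ orthogonal to $y$, and put
$$
N:=N_\lambda,\qquad K:=K_\lambda,\qquad Y:=\lambda^\perp,\qquad
R:=R(N,K)\subset Y .
$$
By \eqref{eq_red}, $y\in(\conv R)\setminus R$. The point $y$ is interior to
$\conv R$ in $Y$. Otherwise a second reduction, by a nonzero vector of
$Y\cap y^\perp$, would lead to a planar set, and (F1) would give $y\in R$.

Let
$$
M:=\{\mu\in Y\cap K^*:\ip{\mu}{y}\le0\}.
$$
This is the polar in $Y$ of the polyhedral cone $P:=\R_+y-K$. As $y\notin K$,
the cone $P$ is nonzero and contains no line. So $M\ne Y$, and $M$ has nonempty
interior in $Y$. A nonzero vector of $Y\cap R^*$ is positive at the interior
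point $y$. Hence
\begin{equation}\label{eq_neg}
A_N(\mu)\text{ has a negative eigenvalue for each }\mu\in M\setminus\{0\}.
\end{equation}
For $\varepsilon>0$ and $x\in N$, let
$G_\varepsilon(x):=F(x)-\varepsilon\|x\|^2y$. If $x\ne0$ and
$G_\varepsilon(x)=ty-k$ with $t\ge0$ and $k\in K$, then
$$
y=\frac{F(x)+k}{t+\varepsilon\|x\|^2}\in R,
$$
which is false. Thus $G_\varepsilon(x)\notin P$ for $x\ne0$, and this is
property \eqref{eq_P}. By Lemma~\ref{lem_loop}(2), $M$ contains a twisted loop
$\gamma$ on $N$ consisting of unit vectors. By (b) it is not essential, so
\eqref{eq_neg} forces $0\in\conv\gamma$.

Write $0=\sum_{j=1}^rc_j\mu^j$ as a convex combination of points
$\mu^j=\gamma(t_j)$, with $r$ minimal. Then all $c_j$ are positive and the
$\mu^j$ span a space of dimension $r-1$. They belong to
$$
E:=M\cap(-M)=\{\mu\in Y:\mu\perp y,\ \mu\perp K\},
$$
and $\dim E\le2$. So $r\in\{2,3\}$. Let $N_0$ be the orthogonal complement of
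$e(t_1),\dots,e(t_r)$ in $N$. For $x\in N_0$, the numbers
$c_j\,x^\top A(\mu^j)x$ are nonnegative and add up to zero, so all of them
vanish. Since $A_N(\mu^j)$ is positive semidefinite on its invariant subspace
$e(t_j)^\perp$, we get $N_0\subset\ker A_N(\mu^j)$ for each $j$.

We claim that $A_N(\mu)$ has rank at most two for some
$\mu\in E\setminus\{0\}$. If $N_0$ has codimension at most two in $N$, take
$\mu=\mu^1$. Otherwise the codimension is three and $r=3$. The determinant of
$A_N(\mu)$ on $N\cap N_0^\perp$ is then a real cubic form on the plane $E$, and
it has a nontrivial zero. This proves the claim.

By \eqref{eq_neg}, applied to $\mu$ and $-\mu$, the operator $A_N(\mu)$ is
indefinite. Its form is therefore a product $\ell_1\ell_2$ of independent
linear forms. Write $y=(\tr(A_iX))_{i}+k$, where $k\in K$ and $X\succeq0$ has
range in $N$. Since $\mu\in E$, we have $\tr(A(\mu)X)=0$. By (F4),
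$$
y=\sum_jF(x^j)+k\qquad\text{with }x^j\in\ker\ell_1\cup\ker\ell_2 .
$$
So $y$ lies in the convex hull of the union in (c). By (c), $y\in R$, a
contradiction.
\end{proof}

\begin{corollary}\label{cor_herm}
The upper image of four Hermitian forms on $\C^n$ is convex if and only if
\textnormal{(i)} or \textnormal{(ii)} holds.
\end{corollary}

\begin{proof}
Regard the forms as real forms on $\R^{2n}$. Each $N_\lambda$ is a complex
subspace, so the eigenvalues of $A(\mu)$ and $A_{N_\lambda}(\mu)$ have even
multiplicity. Hence (a), (b) and (c) hold vacuously.
\end{proof}

In the presence of a definite combination, the loops can be replaced by
conditions on small subspaces. For the applications we allow any closed convex
cone $K\subset\R^m$ in place of the orthant. We assume:
\begin{enumerate}
\item[(D)] there is $\lambda^0$ with $A(\lambda^0)\succ0$ and
$\ip{\lambda^0}{k}>0$ for all $k\in K\setminus\{0\}$.
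\end{enumerate}
For $K=\R^m_+$ this says that some nonnegative combination of the $A_i$ is
positive definite. A subspace $N$ is called \emph{critical} if $(N,\{0\})$
arises from $(\R^n,K)$ by finitely many reductions, possibly none.

A reduction either changes nothing or lowers the dimension of the span of the
set. So a critical subspace $N$ is reached in at most $m-d(N)$ steps, and
$d(N)\le m-1$ if $K\ne\{0\}$. For the orthant, the critical subspaces reached in
one step are the kernels $N_\lambda$ with $\lambda\in\Lambda$ and $\lambda>0$.

\begin{theorem}\label{thm_def}
Let $m\ge3$, assume \textnormal{(D)}, and let $R:=F(\R^n)+K$.
\begin{enumerate}
\item[(1)] The set $R$ is convex if and only if $F(N)$ is convex for every
critical subspace $N$ with $\dim N\le d(N)(d(N)-2)$. If $K\ne\{0\}$, these
subspaces have dimension at most $(m-1)(m-3)$.
\item[(2)] Let $m\le4$, or let $m=5$ and $K\ne\{0\}$. Then $R$ is convex if and
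only if no critical subspace $N$ is of one of the following types:
\begin{enumerate}
\item[(T2)] $\dim N=2$ and $d(N)=3$;
\item[(T3)] $\dim N=3$ and $d(N)=4$;
\item[(T4)] $\dim N=4$, $d(N)=4$, and the span of the forms $f_i|_N$ contains
a three-dimensional space whose nonzero members are all nonsingular.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
If $R$ is convex, then $F(N)$ is convex for every critical $N$, by
\eqref{eq_red}. This excludes (T2) and (T3), by (F5). Suppose that $N$ is of
type (T4), and let $G:N\to\R^3$ be given by a basis of the three-dimensional
space. The compact set $\{G(x):x\in N,\ x^\top A(\lambda^0)x=1\}$ is a linear
image of a hyperplane section of $F(N)$, so it is convex. By
Lemma~\ref{lem_hopf} it misses the origin. Separation then gives a positive
definite member of the space, whereas all nonzero members have signature
$(2,2)$. This proves necessity in both parts.

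Conversely, suppose that $R$ is not convex. Among the pairs $(N,K')$ that arise
from $(\R^n,K)$ by reductions and have $R':=R(N,K')$ nonconvex, choose one for
which $Y:=\spn R'$ has the least dimension $d$. By (F1), $d\ge3$. By (D), the
cone $C:=\conv R'$ is generated by the compact set
$$
\{z\in F(N)\cup K':\ip{\lambda^0}{z}=1\}.
$$
So $C$ is closed, and $\lambda^0$ is positive on $C\setminus\{0\}$. Let
$\partial C$ be the boundary of $C$ in $Y$. Every point of $\partial C$ is
orthogonal to a nonzero vector of $Y\cap C^*$. The corresponding reduction
lowers the dimension, so it gives a convex set. By \eqref{eq_red},
\begin{equation}\label{eq_bd}
\partial C\subset R' .
\end{equation}

Take $y\in C\setminus R'$. By \eqref{eq_bd}, $y$ is interior to $C$ in $Y$. If
$k\in K'\setminus\{0\}$, the ray $y-\R_+k$ leaves $C$ and therefore meets
$\partial C$. This gives $y\in R'+K'=R'$, which is false. Hence $K'=\{0\}$. So
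$N$ is critical, $R'=F(N)$ and $d=d(N)$.

Let $G$ be the orthogonal projection of $F|_N$ onto $Y\cap y^\perp$, a space of
dimension $d-1$. If $G(x)=0$ and $x\ne0$, then $F(x)=ty$, and $t>0$ by (D).
This contradicts $y\notin F(N)$, so $G$ has no nontrivial zero. For
$z\in Y\cap y^\perp$, the point $z+ty$ lies in $C$ for large $t$ and outside
$C$ for large $-t$. So the line $z+\R y$ meets $\partial C\subset F(N)$, and
$G$ is surjective.

Lemma~\ref{lem_onto}(1) now gives $\dim N\le(d-1)^2-1=d(d-2)$, which proves
(1). Under the hypotheses of (2) we have $d\in\{3,4\}$. By parts (2) and (3) of
Lemma~\ref{lem_onto}, $N$ is of type (T2) if $d=3$, and of type (T3) or (T4) if
$d=4$.
\end{proof}

\begin{remark}
For $K=\R^5_+$, types (T3) and (T4) can occur only on kernels $N_\lambda$ with
$\lambda>0$, and type (T2) needs at most two reductions. For $K=\R^4_+$, the
only obstruction is a kernel $N_\lambda$ of type (T2) with $\lambda>0$. This
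special case is the geometric counterpart of the test in
\cite[Theorem~3.7]{ALY}. Part (1) is related to the star-shapedness of joint
numerical ranges in large dimension \cite{LP}, which also rules out holes
enclosed by the range.
\end{remark}

For an arbitrary number of forms, a criterion as simple as that of \cite{TH}
holds for almost all data.

\begin{theorem}\label{thm_stable}
Let $m\ge4$ and $n\ge2$. The following are equivalent.
\begin{enumerate}
\item[(1)] Every tuple in some neighborhood of $(A_1,\dots,A_m)$ has a convex
upper image.
\item[(2)] Either \textnormal{(ii)} holds, or \textnormal{(i)} holds and
$\dim N_\lambda\le1$ for all $\lambda\in\Lambda\setminus\{0\}$.
\end{enumerate}
Outside a proper algebraic subset of the space of tuples, $S$ is convex if and
only if \textnormal{(2)} holds.
\end{theorem}

\begin{proof}
Assume (1), and suppose that (ii) fails. Then (i) holds, as in the proof of
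Theorem~\ref{thm_four}. Suppose that $N_\lambda$ contains a plane $N$ for some
$\lambda\in\Lambda$ with, say, $\lambda_m>0$. Perturb $A_1,A_2,A_3$ so that
their restrictions to $N$ are linearly independent. Choose $\lambda'>0$ near
$\lambda$ and a small $\varepsilon>0$. Then adjust $A_m$ so that the new tuple
$A'$ satisfies $A'(\lambda')=A(\lambda)+\varepsilon J$, where $J$ is the
orthogonal projector onto $N^\perp$. The perturbation can be made arbitrarily
small. By \eqref{eq_red} and (F5), the new upper image has a nonconvex section
by $(\lambda')^\perp$. This contradiction proves (2).

Next we show that (2) is an open condition. This is clear for (ii), so assume
the second alternative. Let $\Delta$ be the unit simplex. By compactness there
is $\eta>0$ such that all nearby tuples $A'$ satisfy
$$
s':=\max_{\lambda\in\Delta}\sigma_1(A'(\lambda))>-\eta,\qquad
\sigma_1(A'(\lambda))>-\eta\ \Longrightarrow\ \sigma_2(A'(\lambda))>0
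\quad(\lambda\in\Delta).
$$
If $s'\ge0$, then $A'$ satisfies the second alternative. If $s'<0$, the least
eigenvalue is simple at a maximizer $\lambda$. Its gradient there is
$(x^\top A_i'x)_i$, where $x$ is a unit eigenvector. Optimality gives
$x^\top A'_ix\le s'<0$ for all $i$, so $A'$ satisfies (ii).

It remains to show that the second alternative makes $S$ convex. For small
$\varepsilon>0$, the tuple $(A_i+\varepsilon I)_i$ satisfies (D) and the second
alternative. Its critical subspaces have dimension at most one, so its upper
image $S_\varepsilon$ is convex by Theorem~\ref{thm_def}(1). These sets
increase as $\varepsilon\downarrow0$. Their union is a dense convex subset of
$S$, and so it contains $\inte\conv S$. Every other point of $\conv S$ lies in
$\conv R(N_\lambda,K_\lambda)$ for some $\lambda\in\Lambda\setminus\{0\}$. As
$F(N_\lambda)$ is a ray or a point, $R(N_\lambda,K_\lambda)$ is convex, and the
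point lies in $S$.

Finally, the tuples with convex upper image form a semialgebraic set, by the
Tarski--Seidenberg theorem. Its points that are not interior lie in a proper
algebraic subset.
\end{proof}

\begin{remark}
Theorem~\ref{thm_stable} is an analogue for upper images of the eigenvalue
criteria in \cite{GJK,Sheriff}. Its proof also recovers the theorem of
\cite{TH}. Indeed, let $m=3$ and assume (i). The sets $S_\varepsilon$ are
convex by Theorem~\ref{thm_def}(2), since their critical subspaces have
$d(N)\le2$. The sections $R(N_\lambda,K_\lambda)$ are convex by (F1).
\end{remark}

The following examples show that no condition in Theorem~\ref{thm_four} and no
type in Theorem~\ref{thm_def} is superfluous. In each of them we choose a
quadratic map $g=(g_1,\dots,g_{m-1})$ and a positive semidefinite form $p$, and
set
$$
F:=(g_1,\dots,g_{m-1},\ p-g_1-\dots-g_{m-1}).
$$
Then $\one\in\Lambda$, and $S\cap\one^\perp$ is linearly isomorphic to
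$g(\ker p)$.

\begin{example}[only (a) fails]
Let $g=(x_1x_2,x_1x_3,x_2x_3)$ and $p=x_3^2$. No combination of the $f_i$
contains $x_1^2$ or $x_2^2$, so $\Lambda=\R_+\one$. The section
$S\cap\one^\perp$ is a line. It is convex, so (b) and (c) hold. The point
$(-1,-1,-1,4)$ is interior to $\Lambda^*$ and thus lies in $\conv S$. It is not
in $S$, because $g_1g_2g_3\ge0$.
\end{example}

\begin{example}[only (b) fails]
For $(z,w,u,v)\in\C\times\C\times\R\times\R^3$, let
$$
g=\big(\operatorname{Re}(z^2+w^2),\ \operatorname{Im}(z^2+w^2),\
2|w|^2-|z|^2\big)+uv,\qquad p=\|v\|^2 .
$$
Taking $z=w=0$, $v=(y_1,y_2,y_3)/u$ and $u$ large shows that $S$ contains every
$y$ with $\ip{\one}{y}>0$. So $\cl S$ is a half-space, $\Lambda=\R_+\one$, and
(a) holds. For $\nu\in\R^3$, the form $\ip{\nu}{g}$ on $\ker p$ has the
eigenvalues $0$, $-\nu_3\pm\rho$ and $2\nu_3\pm\rho$, where
$\rho=(\nu_1^2+\nu_2^2)^{1/2}$. Its rank is never two, so (c) holds. The loop
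$\gamma(t)=(\cos2\pi t,\sin2\pi t,1,0)$ is twisted on $\ker p$, with
eigenvector $z=ie^{\pi it}$, $w=u=0$. It is essential, because the $z$-block
has trace $-2$ throughout $\conv\gamma$.
\end{example}

\begin{example}[only (c) fails]
Let $g=(x_1x_2,x_1x_3,x_2x_4)$ and $p=0$. The range of $g$ contains every point
with nonzero first coordinate. Hence $\Lambda=\R_+\one$, and both $S$ and
$S\cap\one^\perp$ have convex closure. By Lemma~\ref{lem_obstruct}, (a) and (b)
hold. For $\mu=(1,0,0,0)$, the union in (c) consists of two distinct lines.
\end{example}

\begin{example}[the three types]
Let $p=0$ and $g=(|a|^2,|b|^2,a\bar b)$, where $(a,b)$ ranges over
$\R\times\R$, $\R\times\C$ or $\C\times\C$. A complex component counts as two
real ones, so $m=4,5,5$ respectively. The form $f_1+f_2$ is positive definite.
The whole space is critical, of type (T2), (T3) and (T4) respectively. In the
last case the nonsingular space is spanned by $|a|^2-|b|^2$,
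$\operatorname{Re}a\bar b$ and $\operatorname{Im}a\bar b$. The range of $g$ is
the boundary of a second-order cone, whose proper faces have dimension at most
one. So every other critical subspace has $d(N)\le1$.

In the last case the forms are Hermitian, so (i) and the analogues of (a), (b)
and (c) hold. Thus neither Theorem~\ref{thm_four} nor Corollary~\ref{cor_herm}
extends to five forms.
\end{example}

\section{Applications}

We first identify the systems for which the strict theorem of the alternative
holds with every right-hand side. The separation argument is standard, and
Theorem~\ref{thm_four} turns it into a condition on the matrices.

\begin{theorem}
The set $\cl S$ is convex if and only if, for every $y\in\R^m$, exactly one of
the following holds:
\begin{enumerate}
\item[(A)] $F(x)<y$ for some $x\in\R^n$;
\item[(B)] $\ip{\lambda}{y}\le0$ for some $\lambda\in\Lambda\setminus\{0\}$.
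\end{enumerate}
For $m=4$ this is the case exactly when \textnormal{(ii)} holds, or
\textnormal{(i)} and \textnormal{(a)} hold.

If $\cl S$ is convex and the system $f_i(x)<b_i$, $i<m$, is solvable, then
$$
\inf\{f_m(x):f_i(x)\le b_i,\ i<m\}
=\sup\Big\{-\sum_{i<m}\lambda_ib_i:\lambda\in\Lambda,\ \lambda_m=1\Big\},
$$
and the supremum is attained when it is finite. In particular, the optimal
value is a convex function of such $b$.
\end{theorem}

\begin{proof}
Statement (A) holds exactly when $y\in\inte\cl S$, and (B) fails exactly when
$y\in\inte\Lambda^*$. Both $\cl S$ and $\Lambda^*=\cl\conv S$ are the closures
of their interiors. So the alternative holds for all $y$ if and only if these
two sets coincide. The case $m=4$ follows from Theorem~\ref{thm_four}.

The infimum $c$ is at least the supremum by weak duality. If $c$ is finite,
then (A) fails for $y=(b,c)$. Take $\lambda$ as in (B). Strict feasibility
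forces $\lambda_m>0$, and after scaling to $\lambda_m=1$ we get
$-\sum_{i<m}\lambda_ib_i\ge c$.
\end{proof}

It is shown in \cite{TH} that a convex component does not guarantee a convex
upper image for three inhomogeneous functions. Theorem~\ref{thm_def} gives an
exact criterion for four such functions.

\begin{proposition}
Let $q_i(x)=x^\top Q_ix+2b_i^\top x+c_i$, $i=1,\dots,4$, and assume that some
nonnegative combination of the $Q_i$ is positive definite. Define
$$
f_i(x,t):=x^\top Q_ix+2t\,b_i^\top x+c_it^2\quad(i\le4),\qquad
f_5(x,t):=t^2,\qquad K:=\R^4_+\times\{0\}.
$$
Then $U:=\{(q_1(x),\dots,q_4(x)):x\in\R^n\}+\R^4_+$ is convex if and only if no
critical subspace of $\R^{n+1}$ is of type \textnormal{(T2)},
\textnormal{(T3)} or \textnormal{(T4)}.
\end{proposition}

\begin{proof}
Perturb the coefficients of the definite combination to make them positive, and
add a large multiple of $f_5$. This gives (D). By (D), if $F(z^j)+k^j$ is
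bounded with $k^j\in K$, then $z^j$ and $k^j$ are bounded. Hence
$R:=F(\R^{n+1})+K$ is closed. The set $U\times\{1\}$ is a hyperplane section of
$R$, and $R$ is the closure of the cone generated by this section. So $U$ is
convex if and only if $R$ is, and Theorem~\ref{thm_def}(2) applies.
\end{proof}

Brickman \cite{Brickman} proved that two real forms map the unit sphere of
$\R^n$, $n\ge3$, onto a convex set. Our last result is the exact counterpart
for three forms.

\begin{theorem}
Let $n\ge3$. The set $W:=\{(f_1(x),f_2(x),f_3(x)):\|x\|=1\}$ is nonconvex if
and only if one of the following holds.
\begin{enumerate}
\item[(1)] The least eigenvalue of some combination of $A_1,A_2,A_3$ has
multiplicity exactly two, and the restrictions of $I,A_1,A_2,A_3$ to its
eigenspace span all quadratic forms on that plane.
\item[(2)] $n=3$, and $I,A_1,A_2,A_3$ are linearly independent.
\item[(3)] $n=4$, and there is $w\in\R^3$ such that
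$\sum_{i=1}^3\mu_i(A_i-w_iI)$ is nonsingular for all $\mu\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $A_4:=I$ and $K:=\{0\}$. Then (D) holds, and $W$ is convex if and only if
$F(\R^n)$ is. We apply Theorem~\ref{thm_def}(2). A critical subspace of type
(T2) is reached in one reduction, which gives (1). A critical subspace with
$d(N)=4$ is $\R^n$ itself, so type (T3) gives (2). In type (T4), the
three-dimensional space does not contain $I$, by Lemma~\ref{lem_hopf}. It
therefore has a basis of the form $A_i-w_iI$, which gives (3). Conversely,
(1), (2) and (3) provide critical subspaces of types (T2), (T3) and (T4).
\end{proof}

\section{Concluding remarks}

For four real quadratic forms, convexity of the upper image and of its closure
has been characterized with no restriction on the data. For five forms with a
positive definite nonnegative combination, the obstructions are exactly the
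types (T2), (T3) and (T4). For any number of forms, the definite case reduces
to subspaces whose dimension is bounded in terms of $m$, and the generic case
reduces to a rank condition.

Three questions are left open. Conditions (a) and (b) quantify over loops, and
we have replaced them by rank conditions only in the definite and generic
cases. We have not characterized convexity for five nongeneric forms without a
definite combination. Finally, our method would give an explicit list for
$m\ge6$ only together with a classification of the maps in
Lemma~\ref{lem_onto} for $k\ge4$, which we do not have.

\end{document}
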